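# Effective sample size of the Cross Validation estimation of the variance of smooth Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cross Validation (CV) estimator of the variance of a Kriging model averages $n$ squared residuals that are correlated. Its effective sample size is the number of observations with which Maximum Likelihood would be equally accurate. This quantity is studied on a bounded domain of dimension $d\ge2$, for a well-specified correlation function. For the Gaussian correlation function, it is shown that no design of experiments yields more than a constant times $n^{1-1/d}$, and that this order is attained. The effective sample size tends to one on full grids and is equivalent to $(\log_2 n)^{d-1}/(d-1)!$ on sparse grids. In the other direction, for every continuous integrable correlation function, random designs yield at least $n^{1-1/d}$, up to logarithmic factors, for a set of sample sizes of density one.

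## 1. Introduction

The variance hyper-parameter of a Kriging model sets the width of all its predictive intervals. It is usually estimated by Maximum Likelihood (ML) or by Cross Validation (CV). The CV estimator is the mean of the squared standardized Leave-One-Out (LOO) residuals.

Bachoc (2013) compares the two estimators and finds numerically that, except on a regular sparse grid, CV is the more robust to a misspecified correlation function. When the correlation function is correct, both are unbiased. The relative variance of ML is then $2/n$, and that of CV lies between $2/n$ and $2$. The same paper proves the consistency of CV on an expanding regular grid, and conjectures that it holds in a general context. It also calls for criteria measuring how well a Design Of Experiments (DOE) suits CV.

Subsequent work has addressed two settings. In increasing-domain asymptotics, CV converges at the same rate as ML on perturbed grids (Bachoc, 2014). On a bounded domain, Bachoc et al. (2017) treat the one-dimensional exponential correlation function, for which CV loses at most a factor of two in asymptotic variance. Orders of magnitude under misspecification are known for the Brownian motion model (Naslidnyk et al., 2023) and for Sobolev kernels (Karvonen and Bachoc, arXiv:2110.02810). Ginsbourger and Schärer (2021) compute the covariances of CV residuals and point out that the CV estimator neglects their redundancy.

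The Gaussian correlation function, which is a standard choice for computer experiments, behaves differently. Its predictive variances decrease extremely fast (Karvonen and Oates, 2026). Results are available for ML (Xu and Stein, 2017; Qaqish et al., 2026) and for correlation lengths fitted to deterministic functions (Pramanick and Karvonen, 2026). To our knowledge, neither the consistency nor the rate of the CV variance estimator is known for this function on a bounded domain of dimension $d\geq 2$.

We ask how many independent observations the $n$ LOO residuals are worth, and how large this number can be made by choosing the DOE. We denote it by $n_{CV}$. For the Gaussian correlation function, the answers are as follows.

| DOE with $n$ points in $[0,1]^d$ | $n_{CV}$ |
|---|---|
| Best possible DOE | of exact order $n^{1-1/d}$ |
| Simple Random Sampling | $n^{1-1/d+o(1)}$, for $n$ in a set of density one |
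| Sparse grid | $\sim(\log_2n)^{d-1}/(d-1)!$ |
| Full grid | $\to1$ |

Hence CV is less efficient than ML by a power of $n$, whatever the DOE. The lower bound for Simple Random Sampling holds for every continuous integrable correlation function. It thus proves the conjecture above for this DOE and almost all sample sizes, with no assumption on the regularity.

Section 2 defines the effective sample size. Section 3 gives the upper bound and its sharpness. Section 4 gives the lower bounds for random DOEs, and Section 5 treats full and sparse grids. The proofs are in the appendices.

## 2. Framework for the effective sample size

Let $Y$ be a centered stationary Gaussian process on $\mathbb R^d$, $d\ge2$, with covariance function $\sigma^2R$. The correlation function $R$ is known, continuous and integrable. Without loss of generality, the true value of $\sigma^2$ is one. A DOE is a set $X$ of $n$ distinct points $x_1,\dots,x_n\in[0,1]^d$, at which we observe $y_i=Y(x_i)$ exactly.

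The spectral density of $R$ is continuous, and so is positive on an open set. Hence the matrix $\mathbf\Gamma=(R(x_i-x_j))_{i,j}$ has an inverse, which we denote by $\mathbf Q$. Let $\hat y_{i,-i}$ and $c_{i,-i}^2$ be the conditional mean and variance of $y_i$ given the other observations. The two estimators are
$$
\hat\sigma^2_{ML}=\frac1n y^t\mathbf Qy,\qquad
\hat\sigma^2_{CV}=\frac1n\sum_{i=1}^n\epsilon_i^2,\qquad \text{with }\epsilon_i=\frac{y_i-\hat y_{i,-i}}{c_{i,-i}} .
$$
The virtual LOO formulas (Dubrule, 1983) give $c_{i,-i}^2=1/\mathbf Q_{ii}$ and
$$
\rho_{ij}:=\mathrm{cov}(\epsilon_i,\epsilon_j)=\frac{\mathbf Q_{ij}}{\sqrt{\mathbf Q_{ii}\mathbf Q_{jj}}}.
$$
For $i\ne j$, the number $-\rho_{ij}$ is the conditional correlation of $y_i$ and $y_j$ given the other observations.

**Definition 2.1.** The effective sample size of CV for the DOE $X$ is
$$
n_{CV}(X)=\frac{2}{\mathrm{var}(\hat\sigma^2_{CV}\mid X)}=\frac{n^2}{\sum_{i,j}\rho_{ij}^2}.
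$$

This is the number of degrees of freedom of $\hat\sigma^2_{CV}$ in the sense of Satterthwaite (1946). It lies between $1$ and $n$, and can be computed before any observation is made. At every prediction point outside the DOE, the Risk of Bachoc (2013) is exactly $n/n_{CV}$ times larger for CV than for ML.

The CV estimator converges to one in mean square if and only if $n_{CV}\to\infty$. At the other extreme, suppose that $n_{CV}\to1$. The eigenvalues of $(\rho_{ij}/n)$ are nonnegative, their sum is one and the sum of their squares is $1/n_{CV}$. The largest of them then tends to one, so that $\hat\sigma^2_{CV}$ converges in distribution to a $\chi^2_1$ variable.

In the sequel, $c$ and $C$ denote positive constants that depend neither on $n$ nor on the observation points. We let $K_n$ be the smallest integer $K\ge0$ such that $\binom{K+d}{d}\ge n$. Thus $K_n\sim(d!\,n)^{1/d}$.

## 3. Upper bound for the Gaussian correlation function

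The Gaussian correlation function is
$$
R(h)=\exp\Big(-\sum_{r=1}^d h_r^2/\ell_r^2\Big). \tag{1}
$$
Let $s_r^2\le1/4$ be the empirical variance, with divisor $n$, of the $r$-th coordinates of the observation points. We set
$$
\lambda=\frac2d\sum_{r=1}^d\frac{s_r^2}{\ell_r^2}.
$$
Our main result is the following finite-sample bound.

**Proposition 3.1.** *Let $R$ be given by (1). For every DOE of $n$ points and every integer $b>\lambda$,*
$$
n_{CV}\le\frac{b}{(1-\lambda/b)^2}\binom{K_n+d-1}{d-1}. \tag{2}
$$
*In particular, $\mathrm{var}(\hat\sigma^2_{CV})\ge c\,n^{1/d}\,\mathrm{var}(\hat\sigma^2_{ML})$ for every DOE in $[0,1]^d$.*

For example, take $d=2$, $\ell_1=\ell_2=1$ and $s_r^2\le1/12$, so that $\lambda\le1/6$. With $b=1$, we find that $100$ LOO residuals are worth fewer than $21$ observations, and $1000$ are worth fewer than $65$. The constant in (2) cannot be lowered in general. Indeed, for equal correlation lengths and the $d+1$ vertices of a shrinking regular simplex, both sides tend to $d$ when $b=1$.

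The binomial coefficient in (2) is the number of monomials of degree exactly $K_n$. This number also appears in the flat limit, where a generic DOE is fixed and the correlation lengths tend to infinity (Barthelmé and Usevich, 2021). Proposition 3.1 requires neither a limit nor genericity. Its proof rests on the fact that the LOO residuals are eigenvectors of the adjoints of the directional derivatives. We then average over all complex directions, in the spirit of the restriction to a generic hyperplane in Green (1989).

The order of (2) is attained for every $n$.

**Proposition 3.2.** *Let $R$ be given by (1). The supremum of $n_{CV}$ over the DOEs of $n$ points in $[0,1]^d$ is at least $n/(d^2(K_n+1))$. Hence it lies between $c\,n^{1-1/d}$ and $C\,n^{1-1/d}$.*

The DOEs used to prove Proposition 3.2 are strongly clustered. We now show that ordinary random DOEs do nearly as well.

## 4. Lower bounds for random designs

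### 4.1. Designs of experiments studied

**Definition 4.1.** Let $A\ge1$. A random DOE of $n\geq2$ points is $A$-diffuse if its law is at most $A$ times a probability law on $([0,1]^d)^n$ with the following property: each point has, conditionally on the others, a density bounded by $n^A$.

The following DOEs are $A$-diffuse, with $A$ independent of $n$.

- The Simple Random Sampling (SRS) design, made of independent uniform points.
- The Latin Hypercube Sampling (LHS) design with points uniform in their cells. The conditional density is $n^d$.
- The best of $1000$ such LHS designs for any criterion, as in the LHS-Maximin design of Bachoc (2013). Its law is at most $1000$ times that of an LHS design.
- Any deterministic DOE whose points are independently and uniformly perturbed within subcubes of side $n^{-a}$, for a fixed $a>0$.

In this section, the constants may depend on $A$.

### 4.2. Influence of the deletion of points

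We denote by $X^{(t)}$ the DOE obtained from $X$ by deleting $t$ points chosen uniformly at random. We also set
$$
H(X)=\frac1n\sum_{i=1}^n\log\frac1{c_{i,-i}^2}\ \ge0 .
$$

**Proposition 4.2.** *For every $R$, every fixed DOE $X$ and $1\le m\le n-1$,*
$$
\sum_{t=0}^{m-1}\mathbb E\Big[\frac1{n_{CV}(X^{(t)})}\Big]\le\sum_{t=0}^{m-1}\frac1{n-t}+H(X)-\mathbb E\,H(X^{(m)}). \tag{3}
$$

The sum on the right-hand side corresponds to ML. Thus the excess variance of CV is bounded by the speed at which the logarithms of the predictive variances decrease with the sample size. The telescoping argument behind (3) is a Gaussian version of the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012). Bounding the right-hand side gives the following result.

**Proposition 4.3.** *Let $X$ be an $A$-diffuse DOE of $n$ points and let $1\le m\le n-1$. For every continuous integrable $R$,*
$$
\frac1m\sum_{t=0}^{m-1}\mathbb E\Big[\frac1{n_{CV}(X^{(t)})}\Big]\le C\,\frac{n^{1/d}\log n}{m}. \tag{4}
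$$
*For the Gaussian correlation function,*
$$
\frac1m\sum_{t=0}^{m-1}\mathbb E\Big[\frac1{n_{CV}(X^{(t)})}\Big]\le C\,\frac{m^{1/d}\log n}{m}. \tag{5}
$$

The left-hand side is half the mean square error of CV when the number of deleted points is uniform on $\{0,\dots,m-1\}$. By (4), deleting a vanishing fraction of the points always suffices for consistency. By (5), in the Gaussian case it suffices that $m/(\log n)^{d/(d-1)}\to\infty$. For $m$ proportional to $n$, both bounds match Proposition 3.1 up to the factor $\log n$.

At this level of generality the deletion cannot be dispensed with, even for a rough process.

**Proposition 4.4.** *Let $d=2$ and $R(h)=\exp(-|h_1|-|h_2|)$. There exist $A$ and a sequence of $A$-diffuse DOEs, with $n\to\infty$, for which $n_{CV}\to1$ almost surely.*

### 4.3. Case of Simple Random Sampling

Deleting random points from an SRS design gives a smaller SRS design. The results above therefore apply to the usual CV estimator. Let $v_n=\mathbb E(\hat\sigma_{CV}^2-1)^2$, the mean being taken over $Y$ and over the SRS design of size $n$.

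**Proposition 4.5.**

*(i) For every continuous integrable $R$ and $N\geq2$, we have $\sum_{n\le N}v_n\le CN^{1/d}\log N$. Moreover, $v_n\le n^{-1+1/d}(\log n)^2$ for $n$ in a set of density one.*

*(ii) For the Gaussian correlation function, $v_n\ge c\,n^{-1+1/d}$ for all $n$. Along the set of (i), $\log n_{CV}/\log n\to1-1/d$ in probability. If the number of points is Poisson with mean $\tau$, then CV is consistent as $\tau\to\infty$, with no exceptional set.*

*(iii) Let $\beta=2\nu/d$ for the Matérn correlation function with regularity $\nu$, and $\beta=p$ for the power-exponential correlation function $\exp(-\sum_r|h_r/\ell_r|^p)$ with $0<p<2$. Then*
$$
\sum_{n\le N}v_n\le2(1+\beta)\log N+C .
$$

For ML, the corresponding sum is $2\log N+O(1)$. In this averaged sense, CV costs at most a factor $1+p<3$ throughout the power-exponential family with $p<2$. At $p=2$ it costs a factor $n^{1/d+o(1)}$.

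## 5. Study on regular grids

A full grid is a product of $d$ finite subsets of $[0,1]$. To define the sparse grid used in Bachoc (2013), let $G_k=\{i2^{-k}:1\le i<2^k\}$. For $l\in\{1,2,\dots\}^d$, let $G_l=G_{l_1}\times\dots\times G_{l_d}$ and $|l|=l_1+\dots+l_d$. The sparse grid of level $s\ge d$ is
$$
X_s=\bigcup_{|l|=s}G_l .
$$
It is a union of $L_s=\binom{s-1}{d-1}$ full grids.

**Proposition 5.1.**

*(i) For the Gaussian correlation function on a full grid, $n_{CV}\to1$ when the sizes of all $d$ factors tend to infinity.*

*(ii) If $R$ is a product of one-dimensional correlation functions, then $n_{CV}(X_s)\ge4^{-d}L_s$.*

*(iii) For the Gaussian correlation function, as $s\to\infty$,*
$$
n_{CV}(X_s)\sim L_s\sim\frac{(\log_2n)^{d-1}}{(d-1)!}.
$$

Thus a full grid counts as a single observation, and a sparse grid counts as one observation for each of its constituent full grids. Bachoc (2013) observed that sparse grids give CV a large bias under misspecification. Proposition 5.1 exhibits a second defect of these DOEs, which is present when the model is exact.

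## 6. Conclusion

For the Gaussian correlation function, the largest effective sample size that a DOE can give to CV is of order $n^{1-1/d}$. Random DOEs reach this order, on average over the sample size and up to a logarithm, while full and sparse grids stay far below it. The conjecture that the LOO criterion is close to one under a correct model is false for general DOEs, both for the Gaussian and for the exponential correlation function. For SRS designs it is true along a set of sample sizes of density one, for every continuous integrable correlation function.

Two points remain open for SRS designs. We have not shown that the exceptional set of sample sizes can be removed, and a factor $\log n$ separates our upper and lower bounds. Finally, all our results concern exact interpolation. It would be useful to know how large a nugget effect must be to restore an effective sample size of order $n$.

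## Appendix A. Cardinal functions

In the reproducing kernel Hilbert space of $R$, let $k_i$ be the kernel function at $x_i$, and let $\mathcal E$ be the span of $k_1,\dots,k_n$. The cardinal function $U_i=\sum_j\mathbf Q_{ij}k_j$ equals one at $x_i$ and zero at the other observation points, and $\langle U_i,U_j\rangle=\mathbf Q_{ij}$. Hence the unit vectors $u_i=U_i/\|U_i\|$ satisfy
$$
\langle u_i,u_j\rangle=\rho_{ij}.
$$
We shall use the classical formula
$$
c_{i,-i}^2=\max\big\{|g(x_i)|^2/\|g\|^2:\ g\neq 0,\ g(x_j)=0\text{ for }j\ne i\big\}, \tag{A.1}
$$
in which the maximum is attained by $u_i$.

For the Gaussian correlation function, choose any origin and multiply the $r$-th coordinate by $\sqrt2/\ell_r$. Denote the new coordinates by $z$ and the new observation points by $\zeta_i$. The correlation becomes $e^{-|z|^2/2}e^{z\cdot z'}e^{-|z'|^2/2}$. Multiplying $Y$ by $e^{|z|^2/2}$ changes neither the $\rho_{ij}$ nor the ratio of two conditional variances at the same point. We may therefore work with the kernel $e^{z\cdot z'}$, for which $k_i(z)=e^{\zeta_i\cdot z}$.

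The associated complex Hilbert space is the Fock space $\mathcal F$ (Bargmann, 1961). It consists of the entire functions on $\mathbb C^d$ with
$$
\|g\|^2=\pi^{-d}\int_{\mathbb C^d}|g(z)|^2e^{-|z|^2}dz<\infty .
$$
The monomials $z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis, and multiplication by $z_r$ is adjoint to $\partial_r$. By the Leibniz rule, for $g\in\mathcal E$,
$$
\|z^\alpha g\|^2=\sum_{\gamma\le\alpha}\binom\alpha\gamma\frac{\alpha!}{\gamma!}\,\|\partial^\gamma g\|^2. \tag{A.2}
$$

## Appendix B. Proofs for Section 3

### Proof of Proposition 3.1

We work in $\mathcal F$, with the origin at the mean of the observation points. Then $\sum_i|\zeta_i|^2=nd\lambda$. Let $P$ be the orthogonal projection on $\mathcal E$. For a unit vector $\theta\in\mathbb C^d$, let $D_\theta=\sum_r\theta_r\partial_r$, and let $\Pi_\theta$ be the orthogonal projection on $\{g\in\mathcal F:D_\theta^bg=0\}$.

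*Step 1: functions with a small derivative.* For every unit vector $g\in\mathcal E$,
$$
\langle\Pi_\theta g,g\rangle\ge1-\|D_\theta g\|^2/b. \tag{B.1}
$$
Indeed, unitary changes of variables are isometries of $\mathcal F$, so we may assume $D_\theta=\partial_1$. Let $g_\alpha$ be the coordinates of $g$ in the orthonormal basis. Then $\|\partial_1g\|^2=\sum_\alpha\alpha_1|g_\alpha|^2$ and $\langle\Pi_\theta g,g\rangle=\sum_{\alpha_1<b}|g_\alpha|^2$, which gives (B.1).

*Step 2: a bound for each direction.* We have $D_\theta k_j=(\theta\cdot\zeta_j)k_j$, with $\theta\cdot\zeta=\sum_r\theta_r\zeta_r$. Hence $D_\theta$ restricts to an operator $B$ on $\mathcal E$. The $U_i$ form the basis of $\mathcal E$ dual to the eigenvectors $k_j$ of $B$. They are therefore eigenvectors of $B^*$, and
$$
\|B^*u_i\|=|\theta\cdot\zeta_i| .
$$
Since $\mathcal E$ is finite-dimensional, the singular value decomposition of $B$ provides a unitary operator $O$ on $\mathcal E$ such that $\|BOg\|=\|B^*g\|$ for all $g\in\mathcal E$. The unit vectors $w_i=Ou_i$ have Gram matrix $(\rho_{ij})$ and satisfy $\|D_\theta w_i\|=|\theta\cdot\zeta_i|$.

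Let $S=n^{-1}\sum_iw_iw_i^*$, so that $\mathrm{tr}(S^2)=1/n_{CV}$. We use (B.1), the Cauchy–Schwarz inequality and $0\le P\Pi_\theta P\le I$ to obtain
$$
1-\frac1{bn}\sum_i|\theta\cdot\zeta_i|^2\le\mathrm{tr}(S\,P\Pi_\theta P)\le\Big(\frac{\mathrm{tr}(P\Pi_\theta)}{n_{CV}}\Big)^{1/2}. \tag{B.2}
$$

*Step 3: averaging.* Let $\theta$ be uniform on the unit sphere of $\mathbb C^d$, and let $\bar\Pi$ be the mean of $\Pi_\theta$. The mean of $|\theta\cdot\zeta|^2$ is $|\zeta|^2/d$. Hence (B.2) and Jensen's inequality give
$$
(1-\lambda/b)^2\,n_{CV}\le\mathrm{tr}(P\bar\Pi). \tag{B.3}
$$

Each $\Pi_\theta$ preserves the space $\mathcal H_k$ of homogeneous polynomials of degree $k$. The operator $\bar\Pi$ commutes with the unitary changes of variables, which act irreducibly on $\mathcal H_k$. By Schur's lemma, it is a scalar on $\mathcal H_k$. Taking traces, this scalar is
$$
\frac{\#\{\alpha:|\alpha|=k,\ \alpha_1<b\}}{\dim\mathcal H_k}\le b\,\frac{\binom{k+d-2}{d-2}}{\binom{k+d-1}{d-1}}=b\,\frac{d-1}{k+d-1}.
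$$
This bound decreases with $k$, and $P$ has rank $n\le\sum_{k\le K_n}\dim\mathcal H_k$. Therefore
$$
\mathrm{tr}(P\bar\Pi)\le b\sum_{k=0}^{K_n}\binom{k+d-2}{d-2}=b\binom{K_n+d-1}{d-1}.
$$
With (B.3), this proves (2). The last assertion follows because $\lambda\le(2d)^{-1}\sum_r\ell_r^{-2}$. ∎

### Proof of Proposition 3.2

Write $K=K_n$. Choose a set $\mathcal A\subset\mathbb N^d$ of $n$ multi-indices such that
$$
\{|\alpha|\le K-1\}\subset\mathcal A\subset\{|\alpha|\le K\}.
$$
In the $z$ coordinates, take the points $(\delta\alpha_1,h\alpha_2,\dots,h\alpha_d)$ for $\alpha\in\mathcal A$. We fix $h>0$ small enough for these points to be in the domain, and we let $\delta\to0$.

In the $r$-th variable, orthonormalize the one-dimensional kernel functions at the successive nodes, numbered from $0$. Let $\phi^r_j$ be the resulting functions, and let $w_j^r(a)$ be the coefficient in $\phi^r_j$ of the kernel function at node $a$. Thus $w_j^r(a)=0$ for $a>j$, and $w_j^r(j)\ne0$.

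The set $\mathcal A$ is downward closed, so the products $\prod_r\phi^r_{\gamma_r}$, $\gamma\in\mathcal A$, form an orthonormal basis of $\mathcal E$. In this basis, the cardinal function $U_\alpha$ has coordinates
$$
\prod_{r=1}^dw^r_{\gamma_r}(\alpha_r),\qquad\gamma\in\mathcal A. \tag{B.4}
$$

Only $w^1$ depends on $\delta$. The divided difference of $t\mapsto e^{tz}$ at $0,\delta,\dots,j\delta$ converges in the one-dimensional Fock space to $z^j/j!$, and these limits are orthogonal. Hence, for $a\le j$,
$$
\delta^jw_j^1(a)\to\frac{(-1)^{j-a}\sqrt{j!}}{a!\,(j-a)!}\ne0 .
$$

Write $\alpha=(\alpha_1,\alpha')$, and let $j$ be the largest integer such that $(j,\alpha')\in\mathcal A$. Then $j\ge K-1-|\alpha'|$, and the coordinate (B.4) at $\gamma=(j,\alpha')$ has exact order $\delta^{-j}$. If $|\gamma'|\ge|\alpha'|+2$, then $\gamma_1<j$ and the coordinate at $\gamma$ is $o(\delta^{-j})$. Up to $o(1)$, the vector $u_\alpha$ is thus supported by the $\gamma$ such that $\gamma'\ge\alpha'$ and $|\gamma'-\alpha'|\le1$.

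For a given $\alpha$, it follows that $\rho_{\alpha\tilde\alpha}\to0$ except for at most $d^2$ values of $\tilde\alpha'$. Each of them corresponds to at most $K+1$ points. Therefore $\limsup_{\delta\to0}\sum\rho_{\alpha\tilde\alpha}^2\le nd^2(K+1)$. ∎

## Appendix C. Proofs for Section 4

### Proof of Proposition 4.2

When $x_j$ is deleted, the diagonal entry of the inverse correlation matrix at $x_i$ becomes $\mathbf Q_{ii}-\mathbf Q_{ij}^2/\mathbf Q_{jj}=\mathbf Q_{ii}(1-\rho_{ij}^2)$. Hence
$$
H(X)-\mathbb E\,H(X^{(1)})=\frac1{n(n-1)}\sum_{i\ne j}\log\frac1{1-\rho_{ij}^2}\ge\frac1{n^2}\sum_{i\ne j}\rho_{ij}^2=\frac1{n_{CV}(X)}-\frac1n .
$$
We apply this to $X^{(t)}$, take expectations and sum over $t<m$. ∎

### Proof of Proposition 4.3

The left-hand sides of (4) and (5) are means of nonnegative functions of the DOE. At the cost of a factor $A$, we may thus assume that each point has a conditional density bounded by $n^A$. For a polynomial $q$, let $|q|_1$ be the sum of the absolute values of its coefficients.

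**Lemma C.1.** *Let $J$ be a set of $m\geq1$ indices, let $i\notin J$ and let $k=K_{m+1}$. There is a real polynomial $q$ of degree at most $k$, depending only on $(x_j)_{j\in J}$, which vanishes at these points and satisfies $|q|_1=1$ and*
$$
\mathbb E\log(1/|q(x_i)|)\le Ck\log n .
$$

*Proof.* The polynomials of degree at most $k$ form a space of dimension larger than $m$. Hence a polynomial $q$ with $|q|_1=1$ vanishes at the given points, and Gaussian elimination provides a measurable choice. An expansion in products of Chebyshev polynomials gives $|q|_1\le C^k\sup_{[0,1]^d}|q|$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that, for a set $F\subset[0,1]^d$ of volume $|F|>0$,
$$
\sup_{[0,1]^d}|q|\le(4d/|F|)^k\sup_F|q| .
$$
Therefore the subset of the cube where $|q|\le e^{-ku}$ has volume at most $Ce^{-u}$. Conditionally on the other points, $x_i$ belongs to it with probability at most $Cn^Ae^{-u}$. It remains to integrate $\min(1,Cn^Ae^{-u})$ over $u>0$. ∎

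*Proof of (4).* The spectral density of $R$ is bounded below by a positive constant on a cube $\Omega=\omega_0+[-a,a]^d$. Write the LOO error at $x_i$ as $\sum_jb_jy_j$, with $b_i=1$, and set $g(\omega)=\sum_jb_je^{\mathrm i\omega\cdot(x_j-x_i)}$. The spectral representation gives $\|g\|_{L^2(\Omega)}\le Cc_{i,-i}$.

Take $q$ from Lemma C.1, with $J$ the set of all indices other than $i$, so that $k=K_n$. Write $q(x)=\sum_\alpha q_\alpha(x-x_i)^\alpha$, where $\sum_\alpha|q_\alpha|\le2^k$.

Let $\varphi$ be the convolution of the uniform density on $\omega_0+[-a/2,a/2]^d$ with $k$ copies of the uniform density on $[-a/(2k),a/(2k)]^d$. It is a probability density supported in $\Omega$. Placing each derivative on a different one of the $k$ small factors gives
$$
\|\partial^\alpha\varphi\|_{L^2}\le a^{-d/2}(2k/a)^{|\alpha|}\qquad\text{for }|\alpha|\le k .
$$
Since $q$ vanishes at the other observation points,
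$$
q(x_i)=\sum_jb_jq(x_j)\int e^{\mathrm i\omega\cdot(x_j-x_i)}\varphi(\omega)\,d\omega=\sum_\alpha q_\alpha\int g\,(\mathrm i\partial)^\alpha\varphi .
$$
Hence $|q(x_i)|\le(Ck)^kc_{i,-i}$. Lemma C.1 now yields $\mathbb E\,H(X)\le Cn^{1/d}\log n$, and (4) follows from (3).

For (5), we need a bound on derivatives that does not depend on the spacing of the points. Its proof is an estimate of the departure from normality of a matrix, in the sense of Henrici (1962).

**Lemma C.2.** *In the Fock space, $\|\partial_rg\|\le(\max_i|\zeta_i|+n)\|g\|$ for all $g\in\mathcal E$.*

*Proof.* Orthonormalize $k_1,\dots,k_n$ into $\phi_1,\dots,\phi_n$. The matrix $B_{ij}=\langle\partial_r\phi_j,\phi_i\rangle$ is upper triangular, and its diagonal consists of the $r$-th coordinates of the $\zeta_i$. By Bessel's inequality and (A.2),
$$
\sum_j|B_{ij}|^2\le\|z_r\phi_i\|^2=1+\|\partial_r\phi_i\|^2=1+\sum_j|B_{ji}|^2 .
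$$
Summing over $i\le t$ and cancelling the common terms gives $\sum_{i\le t<j}|B_{ij}|^2\le t$. In particular, $\sum_{j>t}|B_{tj}|^2\le t$. The off-diagonal part of $B$ thus has Frobenius norm at most $n$. ∎

*Proof of (5).* We place the origin at $0$, so that $|\zeta_i|\le C$. Fix a set $J$ of $m$ deleted indices and $i\notin J$. Let $\tilde c^{\,2}$ be the LOO variance at $x_i$ in the reduced DOE, and let $u\in\mathcal E$ be the corresponding unit cardinal function in $\mathcal F$.

Take $q$ from Lemma C.1, with $k=K_{m+1}\le Cm^{1/d}$. As a polynomial in $z$, its coefficients have absolute sum at most $C^k$. The space $\mathcal E$ is invariant under differentiation, so Lemma C.2 gives $\|\partial^\gamma u\|\le(Cn)^{|\gamma|}$. For $|\alpha|\le k$, formula (A.2) then gives $\|z^\alpha u\|^2\le(k+C^2n^2)^{|\alpha|}$. Hence $\|qu\|\le(Cn)^k$.

The function $qu$ vanishes at every observation point of the complete DOE except the $i$-th. By (A.1),
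$$
\log\frac{\tilde c^{\,2}}{c_{i,-i}^2}\le2\log\frac1{|q(x_i)|}+2k\log(Cn).
$$
The average of the left-hand side over $(J,i)$ is $H(X)-\mathbb E[H(X^{(m)})\mid X]$. By Lemma C.1, its mean is at most $Cm^{1/d}\log n$. Then (5) follows from (3). ∎

### Proof of Proposition 4.4

Let $M\geq 2$, $n=2M$ and $\delta=M^{-8}$. Consider the points $(a\delta,a\delta)$ and $(a\delta,a^+\delta)$ for $1\le a\le M$, where $a^+=a+1$ for $a<M$ and $M^+=1$. Joining the points that share a coordinate gives a cycle of length $n$, along which we number them. We add to each point an independent uniform vector in $[0,\delta^2]^2$. The resulting DOE is $32$-diffuse.

Let $\mathbf\Gamma_0$ be the matrix of the function $(\frac12-|h_1|)+(\frac12-|h_2|)$ at the unperturbed points. A Taylor expansion gives $\|\mathbf\Gamma-\mathbf\Gamma_0\|\le CM^3\delta^2$. For real numbers $w_1,\dots,w_M$,
$$
\sum_{a,a'}w_aw_{a'}\big(\tfrac12-\delta|a-a'|\big)=\int\Big(\sum_aw_a\mathbf 1_{[a\delta,\,a\delta+1/2]}\Big)^2\ge\delta\sum_a(w_1+\dots+w_a)^2\ge\frac\delta4\sum_aw_a^2 .
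$$
Applying this to each coordinate gives $b^t\mathbf\Gamma_0b\ge\frac\delta4\sum_i(b_i+b_{i+1})^2$, with indices modulo $n$. Moreover, the unit vector $v=((-1)^i/\sqrt n)_i$ satisfies $\mathbf\Gamma_0v=0$. By the spectral gap of the cycle, all the other eigenvalues of $\mathbf\Gamma_0$ are at least $c\delta/M^2$.

The ratio of $\|\mathbf\Gamma-\mathbf\Gamma_0\|$ to this gap is $O(M^{-3})$. Hence the smallest eigenvalue $\lambda_{\min}>0$ of $\mathbf\Gamma$ is $O(M^{-3})$ times the next one, and it has a unit eigenvector $v+O(M^{-3})$. It follows that
$$
\lambda_{\min}\mathbf Q_{ij}=(-1)^{i+j}/n+O(M^{-3}).
$$
Thus $\rho_{ij}^2\to1$, uniformly in $i$, $j$ and the perturbations. ∎

### Proof of Proposition 4.5

(i) The first bound is (4) with $n=N$ and $m=N-1$. It implies that $v_n>n^{-1+1/d}(\log n)^2$ for at most $CN/\log N$ integers $n\in(N/2,N]$. These integers thus form a set of density zero.

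(ii) The lower bound on $v_n$ and the upper bound on $n_{CV}$ come from Proposition 3.1. The lower bound on $n_{CV}$ follows from (i) and Markov's inequality.

For the Poisson case, let $I$ be the set of integers within distance $\tau^{3/4}$ of $\tau$. By (5), $\sum_{n\in I}v_n\le C\tau^{3/8}\log\tau$. Each Poisson probability is at most $C\tau^{-1/2}$, the probability of the complement of $I$ tends to zero, and $v_n\le2$. This proves the consistency.

(iii) By (3), $\sum_{n\le N}v_n\le2\log N+2+2\,\mathbb E\,H(X)$, where $X$ is the SRS design of size $N$. Let $\psi$ be a smooth function supported in the open unit ball, with $\psi(0)=1$.

In the Matérn case, the spectral density is at least $c(1+|\omega|)^{-2\nu-d}$. Let $\eta$ be the minimum of $1$ and of the distance from $x_i$ to the other points. The function $\psi((\cdot-x_i)/\eta)$ has squared norm at most $C\eta^{-2\nu}$. By (A.1), $c_{i,-i}^2\ge c\eta^{2\nu}$. Since $P(\eta\le u)\le CNu^d$, we obtain $\mathbb E\,H(X)\le(2\nu/d)\log N+C$.

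In the power-exponential case, the spectral density of the first factor of $R$ is a symmetric stable density, and so is at least $c(1+|\omega|)^{-1-p}$. We define $\eta$ from the first coordinates only. We apply (A.1) to the product of a one-dimensional bump of width $\eta$ with the kernel functions at $x_i$ in the other variables. This gives $c_{i,-i}^2\ge c\eta^p$. Since $P(\eta\le u)\le2Nu$, we obtain $\mathbb E\,H(X)\le p\log N+C$. ∎

## Appendix D. Proof of Proposition 5.1

We begin with a one-dimensional estimate. Variance bounds of this type are known (Yarotsky, 2013; Karvonen and Oates, 2026). We also need the conditional correlation.

**Lemma D.1.** *Consider the one-dimensional Gaussian correlation function, and condition on the values at $N$ distinct points $t_1,\dots,t_N$ of $[0,1]$. Let $x,x'$ be two other points of $[0,1]$. As $N\to\infty$, uniformly in all these points, the conditional variance at $x$ is*
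$$
e^{O(N)}\,\frac{\prod_j(x-t_j)^2}{N!},
$$
*and the squared conditional correlation between $x$ and $x'$ is $1-O(1/N)$.*

*Proof.* We pass to the Fock space, keeping the same names for the points, and choose the origin so that $\sum_jt_j=0$. All the points then have modulus at most a constant $a$. Assume that $N\ge4a^2$, and let $\Psi(z)=\prod_j(z-t_j)$.

The conditional covariance is the reproducing kernel of the subspace of functions vanishing at the $t_j$. These functions are of the form $\Psi g$, with $g$ entire. Let $\Lambda_x$ be the functional $\Psi g\mapsto g(x)$ on this subspace. The conditional variance is $\Psi(x)^2\|\Lambda_x\|^2$. The conditional correlation is, up to its sign, the cosine of the angle between $\Lambda_x$ and $\Lambda_{x'}$.

By the arithmetic-geometric mean inequality, $|\Psi(z)|^2\le(|z|^2+a^2)^N$. Hence $\|\Psi\|^2\le e^{a^2}N!$, and taking $g=1$ gives $\|\Lambda_x\|^2\ge c/N!$.

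For $|z|^2\ge N$, we have $|\sum_j\log(1-t_j/z)|\le\sum_j|t_j/z|^2\le a^2$, so that $|\Psi(z)|\ge e^{-a^2}|z|^N$. For $g=\sum_kg_kz^k$, it follows that
$$
\|\Psi g\|^2\ge e^{-2a^2}\sum_k|g_k|^2\int_N^\infty u^{N+k}e^{-u}du\ge c\,N!\sum_k|g_k|^2N^k .
$$
By the Cauchy–Schwarz inequality, $\|\Lambda_x\|^2\le C/N!$ and $\|\Lambda_x-\Lambda_{x'}\|^2\le C/(N\cdot N!)$. The squared sine of the angle is therefore at most $C/N$. Returning to the original coordinates changes the variance formula by a factor $e^{O(N)}$. ∎

*Proof of (i).* On a full grid, $(\rho_{ij})$ is the Kronecker product of the corresponding one-dimensional matrices. By Lemma D.1, $\rho_{ij}^2\to1$ uniformly.

*Proof of (ii).* The level $\mu=\mu(x)$ of a point $x\in X_s$ is the smallest multi-index such that $x\in G_\mu$. There are $2^{|\mu|-d}$ points of level $\mu$. Hence
$$
n=\sum_{t=0}^{s-d}\binom{s-t-1}{d-1}2^{s-t-d},\qquad n\ge2^{s-d}L_s,\qquad n\sim2^{s-d+1}L_s. \tag{D.1}
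$$

We use the classical orthogonal decomposition of Kriging on sparse grids (see e.g. Plumlee, 2014). In the $r$-th variable, let $\mathcal E^r_k$ be the span of the kernel functions at the points of $G_k$, with $\mathcal E_0^r=\{0\}$. Then $\mathcal E$ is the orthogonal sum of the spaces
$$
\mathcal W_l=\bigotimes_{r=1}^d\big(\mathcal E^r_{l_r}\ominus\mathcal E^r_{l_r-1}\big),\qquad|l|\le s .
$$
Let $U^r_{k,x}$ be the cardinal function in $G_k$ of the $r$-th coordinate of $x$, or zero if this coordinate is not in $G_k$. For $k\le s$, it is the projection of $U^r_{s,x}$ on $\mathcal E_k^r$. The cardinal function $U_x$ of $x$ in $X_s$ is the projection of $\bigotimes_rU^r_{s,x}$ on $\mathcal E$. Therefore
$$
U_x=\sum_{l\ge\mu(x),\ |l|\le s}\ \bigotimes_{r=1}^d\big(U^r_{l_r,x}-U^r_{l_r-1,x}\big), \tag{D.2}
$$
where the term of index $l$ belongs to $\mathcal W_l$.

Let $\mathcal P$ be the set of ordered pairs of points that lie in a common $G_l$ with $|l|=s$. By (D.2), $\rho_{xx'}=0$ outside $\mathcal P$. Since $|\mathcal P|\le4^sL_s$, (ii) follows from (D.1).

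*Proof of (iii).* With $N=2^k-2$, the product of the distances from the $i$-th point of $G_k$ to the others is $2^{-kN}(i-1)!\,(N+1-i)!=e^{O(N)}$. By Lemma D.1, whenever $U^r_{k,x}\ne0$,
$$
\log\|U^r_{k,x}\|^2=k2^k\log2+O(2^k). \tag{D.3}
$$

Call an index $l$ with $|l|=s$ *typical* if its coordinates, and the absolute differences between them, all exceed $\sqrt s$. All but $o(L_s)$ indices are typical. Fix an integer $T$, and call a point $x$ *good* if it belongs to $G_l$ for a typical $l$ and $s-|\mu(x)|\le T$.

For large $s$, the level of a good point $x$ has a unique largest coordinate. Let $l(x)$ be obtained by adding $s-|\mu(x)|$ to this coordinate, and let $M$ be its new value. In any other term of (D.2), this coordinate is at most $M-1$ and the remaining ones are at most $M-\sqrt s+2T$.

By (D.3), the logarithm of the squared norm of each of these other terms is at most $(\frac12+o(1))M2^M\log2$, and there are at most $(T+1)^d$ of them. For the term of index $l(x)$, this logarithm is $(1+o(1))M2^M\log2$. Also by (D.3), $\|U^r_{k-1,x}\|/\|U^r_{k,x}\|\to0$ as $k\to\infty$. Hence, uniformly over the good points, $u_x$ is within $o(1)$ both of $\mathcal W_{l(x)}$ and of the normalized product $\bigotimes_rU^r_{l_r(x),x}$. The orthogonality of the $\mathcal W_l$ and Lemma D.1 now give, uniformly over good $x$ and $x'$,
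$$
\rho_{xx'}^2=\mathbf 1\{l(x)=l(x')\}+o(1). \tag{D.4}
$$

It remains to count. For a given $l$, the number of good points with $l(x)=l$ is at most
$$
\sum_{t=0}^T2^{s-t-d}=2^{s-d}(2-2^{-T}),
$$
with equality when $l$ is typical and $s$ is large. In a typical $G_l$, at most $2^s\varepsilon_T$ points are not good, where
$$
\varepsilon_T=\sum_{t>T}\binom{t+d-1}{d-1}2^{-t-d}\longrightarrow0\quad\text{as }T\to\infty .
$$
Hence at most $(2\varepsilon_T+o(1))4^sL_s$ pairs of $\mathcal P$ contain a point that is not good. Summing (D.4) over the other pairs of $\mathcal P$ gives
$$
\sum_{x,x'}\rho_{xx'}^2=4^{s-d}L_s\big((2-2^{-T})^2+O(\varepsilon_T)+o(1)\big).
$$
Letting $s\to\infty$ and then $T\to\infty$, we obtain $\sum\rho_{xx'}^2\sim4^{s-d+1}L_s$. By (D.1), $n_{CV}\sim L_s$ and $s\sim\log_2n$. ∎

## References

Bachoc, F., 2013. Cross Validation and Maximum Likelihood estimations of hyper-parameters of Gaussian processes with model misspecification. *Comput. Statist. Data Anal.* 66, 55–69.

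Bachoc, F., 2014. Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. *J. Multivariate Anal.* 125, 1–35.

Bachoc, F., Lagnoux, A., Nguyen, T.M.N., 2017. Cross-validation estimation of covariance parameters under fixed-domain asymptotics. *J. Multivariate Anal.* 160, 42–67.

Bargmann, V., 1961. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14, 187–214.

Barthelmé, S., Usevich, K., 2021. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42, 17–57.

Brudnyi, Yu.A., Ganzburg, M.I., 1973. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345–356.

Dubrule, O., 1983. Cross validation of Kriging in a unique neighborhood. *Math. Geol.* 15, 687–699.

Ginsbourger, D., Schärer, C., 2021. Fast calculation of Gaussian process multiple-fold cross-validation residuals and their covariances. arXiv:2101.03108.

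Green, M., 1989. Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann. In: *Algebraic Curves and Projective Geometry*, Lecture Notes in Math. 1389, 76–86.

Henrici, P., 1962. Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices. *Numer. Math.* 4, 24–40.

Karvonen, T., Bachoc, F. Scale estimation and rate-unbiasedness for Gaussian processes under smoothness misspecification. arXiv:2110.02810.

Karvonen, T., Oates, C.J., 2026. Why not to use the Gaussian kernel. arXiv:2608.26974.

Montanari, A., 2008. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 385–403.

Naslidnyk, M., Kanagawa, M., Karvonen, T., Mahsereci, M., 2023. Comparing scale parameter estimators for Gaussian process interpolation with the Brownian motion prior: leave-one-out cross validation and maximum likelihood. arXiv:2307.07466.

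Plumlee, M., 2014. Fast prediction of deterministic functions using sparse grid experimental designs. *J. Amer. Statist. Assoc.* 109, 1581–1591.

Pramanick, S., Karvonen, T., 2026. Lengthscale estimation for the Gaussian kernel and deterministic response functions. arXiv:2611.13930.

Qaqish, A., Banerjee, S., Li, D., 2026. Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

Raghavendra, P., Tan, N., 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. ACM-SIAM SODA*, 373–387.

Satterthwaite, F.E., 1946. An approximate distribution of estimates of variance components. *Biometrics Bull.* 2, 110–114.

Xu, W., Stein, M.L., 2017. Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA J. Uncertain. Quantif.* 5, 138–175.

Yarotsky, D., 2013. Examples of inconsistency in optimization by expected improvement. *J. Global Optim.* 56, 1773–1790.
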